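# On the minimax optimality of restarted acceleration for randomly drifting strongly convex problems in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**— Accelerated first-order methods can respond to a disturbance with a large transient. We determine how much acceleration survives when disturbances recur. A fixed, unknown, smooth and strongly convex function is translated once per period, and an algorithm makes $K$ first-order queries in each period. The displacements are independent, have zero mean and mean square at most $\sigma^2$, and follow unknown laws that may vary with time. We find the minimax mean-square error exactly, in the limit of large dimension, for every $K$, every condition number $\kappa>1$, and every finite horizon. The lower bound covers all deterministic and randomized algorithms whose query points obey a dimension-independent mean-square bound. The optimum is attained by restarting the method of Taylor and Drori in every period, so nothing but the last estimate needs to be carried over. For $K=1$, gradient descent is exactly optimal.

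**Index Terms**— Convex optimization, Nesterov's accelerated method, Oracle complexity, Restarting, Time-varying optimization, Transient growth.

## I. Introduction

Momentum reduces the number of iterations needed to minimize a smooth strongly convex function from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number [1]. It also degrades the transient response. Samuelson, Mohammadi, and Jovanović [2], [3] proved that Nesterov's method can amplify its initial error by a factor of order $\sqrt\kappa$. Motivated by applications that allow only a few iterations at a time, they asked for algorithms that balance acceleration against the quality of transients.

For a problem that is solved once, the transient eventually dies out. In real-time operation the problem moves, and each move excites a new transient. One must then decide what to carry from one period to the next. Keeping the momentum preserves acceleration across periods but invites transient growth, while restarting discards what has been learned. One could also keep curvature estimates, cutting planes, or all past gradients. This seems especially promising when the objective only changes its position and not its shape.

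In this paper, we solve this design problem in the minimax sense for independent zero-mean translations with a given variance bound. In high dimension, the best that can be done is to keep the last estimate and discard everything else. The conclusion holds with the exact constant, for every budget of queries per period. Competing algorithms may be nonlinear and randomized and may have unlimited memory. We only require a mean-square bound on their query points that does not grow with the dimension. In contrast to [2], quadratic problems are far from the worst case, and on them keeping the momentum gives a large improvement.

The closest earlier results concern a fixed objective. Taylor and Drori [4] introduced the information-theoretic exact method (ITEM), and Drori and Taylor [5] proved that its guarantee is exactly optimal among deterministic methods. This corresponds to a single period of our problem. Their bound does not iterate: the same function has to remain hard after every move, although the algorithm may revisit everything it has seen.

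For minimizers that move at bounded speed $\sigma$, with objectives that may change shape, Madden, Becker, and Dall'Anese [6] proved a lower bound of order $\sqrt\kappa\,\sigma$ on the tracking error. They showed that gradient descent has error of order $\kappa\sigma$, and they matched their lower bound up to a constant with a restarted method that queries past objectives. Random-walk drift is a classical model in adaptive estimation [7], and the effect of drift on stochastic momentum methods is studied in [8]. Convex synthesis has been applied to objectives driven by a known exosystem [9] and to transients on fixed objectives [10]. Restarting is also a well-known remedy for oscillations [11]. To our knowledge, none of these works gives the minimax error under random drift.

Section II introduces the model and relates it to transient growth. Section III states the main result. We prove the lower bound in Section IV and the upper bound in Section V, and we discuss the remaining questions in Section VI.

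## II. Motivation and background

Let $\mathcal F_m^L$ be the set of $m$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradients, and let $\kappa:=L/m>1$. In period $t=1,\dots,N$, the objective is

$$f_t(x)=f(x-x_\star^t),\qquad x_\star^t=x_\star^{t-1}+w^t,\qquad x_\star^0=0. \tag{1}$$

An *instance* consists of a function $f\in\mathcal F_m^L$ that is minimized at the origin and of independent random vectors $w^t$ with

$$\mathbb E\,w^t=0,\qquad \mathbb E\|w^t\|^2\le\sigma_t^2 .$$

The function $f$ is fixed before the displacements are drawn, and the displacements do not react to the queries.

In period $t$, an *algorithm* makes $K_t\ge1$ sequential queries, each of which returns the value and the gradient of $f_t$ at a chosen point. It then reports an estimate $x^t$ of $x_\star^t$. It knows $m$, $L$, the numbers $K_t$ and $\sigma_t>0$, and the initial position $x^0=x_\star^0=0$. It does not know $f$ or the laws of the $w^t$. Its queries and estimates are arbitrary measurable functions of all past answers and of an independent random seed.

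We say that an algorithm has *excursion bound* $R$ if each of its query points $y$ satisfies $\mathbb E\|y\|^2\le R^2$ on every instance. Every method that forms its queries from past iterates and gradients with prescribed scalar coefficients has an excursion bound that is independent of $n$.

To see the role of transient growth, consider Nesterov's method

$$x_{j+1}=y_j-\tfrac1L\nabla f(y_j),\qquad y_j=x_j+\beta(x_j-x_{j-1}),\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{2}$$

**Proposition 1:** Let $\kappa\ge4$, $K_t=K\le\sqrt\kappa$, and $\sigma_t=\sigma$. Start (2) at rest at the origin, and run $K$ iterations on $f_t$ in period $t$ without restarting.

(i) If $f$ is quadratic, then $\mathbb E\|x^t-x_\star^t\|^2\le 5\sigma^2\sqrt\kappa/(4K)$ for all $t$.

(ii) If $n\ge N\ge4\sqrt\kappa/K$, there is an instance with $\mathbb E\|x^N-x_\star^N\|^2=\Omega(\sigma^2\kappa^{3/2}/K)$.

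*Proof:* See Appendix A. ∎

A translation changes the errors of both stored iterates by the same vector. On quadratic problems, such a balanced perturbation causes no transient growth [3]. A function that is steep on one side of its minimizer converts it, in one step, into an unbalanced initial condition of the kind studied in [2]. This produces part (ii). The question is whether a better algorithm can retain any of the gain in part (i) on the whole class $\mathcal F_m^L$.

*Notation:* Norms are Euclidean. Superscripts on iterates count periods, and subscripts count iterations. The constants in $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## III. Main result

Let $\omega_0:=1$, and let $\omega_j>\omega_{j-1}$ solve

$$\omega_j^2=1+\kappa\nu_j^2,\qquad \nu_j:=\omega_j-\omega_{j-1},\qquad \nu_0:=0. \tag{3a}$$

Subtracting consecutive equations shows that $\nu_j$ is the unique positive root of

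$$(\kappa-1)\nu_j^2-2\omega_{j-1}\nu_j=\kappa\nu_{j-1}^2. \tag{3b}$$

In particular, $\omega_1=(\kappa+1)/(\kappa-1)$. On a fixed objective, $K$ steps of ITEM reduce the distance to the minimizer by at least the factor $\omega_K$. Define

$$a_0:=0,\qquad a_t:=\frac{a_{t-1}+\sigma_t^2}{\omega_{K_t}^2}. \tag{4}$$

**Theorem 1:** (i) If ITEM is restarted from $x^{t-1}$ in each period, then $\mathbb E\|x^t-x_\star^t\|^2\le a_t$ on every instance, in every dimension.

(ii) Suppose that

$$\sigma_t^2\ge(\omega_{K_t}-1)\,a_{t-1},\qquad t=1,\dots,N. \tag{5}$$

For every $R$ and $\epsilon>0$, there is an $n_0$ with the following property. For every $n\ge n_0$ and every algorithm on $\mathbb R^n$ with excursion bound $R$, there is an instance on which

$$\mathbb E\|x^t-x_\star^t\|^2\ge(1-\epsilon)\,a_t,\qquad t=1,\dots,N.$$

For constant $K$ and $\sigma$, recursion (4) gives $a_{t-1}\le\sigma^2/(\omega_K^2-1)$, so (5) holds automatically.

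**Corollary 1:** Let $K_t=K$ and $\sigma_t=\sigma$. Among algorithms with a dimension-independent excursion bound, the minimax mean-square error in period $t$, as $n\to\infty$, is

$$a_t=\sigma^2\,\frac{1-\omega_K^{-2t}}{\omega_K^2-1}.$$

For $K=1$, it is attained by gradient descent with stepsize $2/(L+m)$, and $a_t\to\sigma^2(\kappa-1)^2/(4\kappa)$ as $t\to\infty$.

To determine the order of this error, put $A_j:=\kappa(\omega_j^2-1)$. Then (3b) becomes the recursion of [4],

$$(1-1/\kappa)\sqrt{A_j}=\sqrt{1+A_{j-1}}+\sqrt{1+A_{j-1}/\kappa},$$

which implies $\sqrt{A_{j-1}}+1\le\sqrt{A_j}\le(\sqrt{A_{j-1}}+2)/(1-1/\sqrt\kappa)$. Hence $K^2\le A_K\le64K^2$ when $\kappa\ge4$ and $K\le\sqrt\kappa$. Table I compares the resulting error with Proposition 1.

| Method | Objectives | Mean-square error$/\sigma^2$ |
|---|---|---|
| Nesterov, no restarts | quadratic | at most $5\sqrt\kappa/(4K)$ |
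| Nesterov, no restarts | $\mathcal F_m^L$ | $\Omega(\kappa^{3/2}/K)$ |
| Minimax optimal | $\mathcal F_m^L$ | $1/(\omega_K^2-1)=\Theta(\kappa/K^2)$ |

TABLE I: Worst-case errors over long horizons in high dimension, for $\kappa\ge4$ and $K\le\sqrt\kappa$.

The proof of part (i) never uses the fact that the $f_t$ have the same shape. Thus, in the setting of part (ii), successive translates of one function are exactly as hard as unrelated functions. Some condition like (5) is necessary. The ratios $\omega_j/\omega_{j-1}$ increase strictly with $j$, so continuing ITEM beats restarting it when the later displacements vanish.

## IV. A lower bound: Walls and screens

We construct a direction $\zeta$ along which the minimizer drifts, but to which every observed gradient is nearly orthogonal. Each displacement activates steep one-sided terms, which we call *walls*, and these cancel the $\zeta$-component of the gradient. A nested budget on the walls keeps the cancellation exact when the algorithm revisits old ones. Other terms, which we call *screens*, release the displacement one piece per query.

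Smoothed maxima of affine functions that reveal their pieces one at a time are standard in lower bounds [5], [12], [13], and we take the random embedding argument from [14], [15]. The new ingredients are the nested budget and the splitting of each piece into a wall and a screen.

By scaling $f$, we set $m=1$ and $L=\kappa$, and we write $k:=\kappa-1$. To create some slack, fix $\kappa'\in(1,\kappa)$. Until the last step of the proof, and in Appendices B and C, the numbers $\omega_j$, $\nu_j$, and $a_t$ are computed with $\kappa'$ in place of $\kappa$ and are assumed to satisfy (5).

### A. The vectors of one period

**Lemma 1:** Let $K\ge1$, $\eta>0$, and $0\le a\le\eta$. There are vectors $b_1,\dots,b_K,u_1,\dots,u_K$ such that the only nonzero inner products between distinct ones are

$$\langle u_j,b_j\rangle=h_j>0,\qquad \langle b_j,b_{j+1}\rangle=-\gamma_j<0 .$$

With $h_{K+1}:=0$, $\Delta:=\sum_jb_j$, and $Z:=\sum_j(\omega_{j-1}b_j-\nu_ju_j)$, they satisfy

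$$\|u_j\|^2+h_j=\kappa'(h_j-h_{j+1}),\qquad \langle b_{j+1},\Delta\rangle=-\gamma_j/\kappa', \tag{6a}$$

$$\langle Z,u_j\rangle=-\eta,\qquad \langle Z,b_1\rangle=\eta-a,\qquad \langle Z,b_{j+1}\rangle=0, \tag{6b}$$

$$\|Z\|^2=\|\Delta\|^2=\eta\,\omega_K-a. \tag{6c}$$

Relations that involve $b_{j+1}$ are for $1\le j<K$.

*Proof:* See Appendix B. ∎

For each period $t$, apply Lemma 1 with $K=K_t$, $a=a_{t-1}$, and $\eta=\omega_{K_t}a_t$. The hypothesis $a\le\eta$ is precisely (5). We add a subscript $t$ to the resulting objects and take their spans $E_t$ to be mutually orthogonal. By (4) and (6c), $\|\Delta_t\|=\|Z_t\|=\sigma_t$. Define

$$s_{t,j}:=-\sum_{l>j}b_{t,l},\qquad d_t:=\sum_{\tau\le t}\Delta_\tau,\qquad \Pi_t:=\prod_{\tau\le t}\omega_{K_\tau},$$

$$\eta_t:=\Pi_ta_t,\qquad \zeta_t:=\sum_{\tau\le t}\Pi_{\tau-1}Z_\tau,\qquad \zeta:=\zeta_N .$$

Condition (5) makes $\eta_t$ nondecreasing. Equations (4) and (6) give

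$$\langle\zeta,d_t\rangle=\eta_t,\qquad \langle\zeta,u_{t,j}\rangle=-\eta_t,\qquad \langle\zeta,s_{t,j}\rangle=0,\qquad \|\zeta_t\|^2=\Pi_t^2a_t. \tag{7}$$

For $0\le i\le K_t$, let

$$E_{t,i}:=E_1\oplus\dots\oplus E_{t-1}\oplus\operatorname{span}\{b_{t,j},u_{t,j}:j\le i\},\qquad V_{t,i}:=E_{t,i}\cap\zeta^\perp .$$

The subspaces $V_{t,i}$ are nested, with $V_{t,K_t}=V_{t+1,0}$. They will contain what the algorithm knows after query $i$ of period $t$. Since $\zeta_t$ is orthogonal to $V_{t,K_t}$ and $\langle\zeta_t,d_t\rangle=\eta_t$,

$$\operatorname{dist}(d_t,V_{t,K_t})\ge\eta_t/\|\zeta_t\|=\sqrt{a_t}. \tag{8}$$

### B. The objective function

To obtain zero-mean displacements, we use $M$ nearly orthogonal copies of each $E_t$. Let $r_1,\dots,r_M\in\mathbb R^M$ be unit vectors with sum zero and pairwise inner products $-1/(M-1)$. In the space $F:=\bigoplus_t(\mathbb R^M\otimes E_t)$, the *generators* of period $t$ are

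- the walls $r_c\otimes u_{t,j}$, for $c\le M$ and $j\le K_t$;
- the screens $r_c\otimes s_{t,j}$, for $c\le M$ and $j<K_t$.

Assign a weight $\theta_v\ge0$ to each generator $v$, and let $g(\theta):=\sum_v\theta_vv$. Write $|\theta|_t^u$ and $|\theta|_t^s$ for the total weights of the walls and of the screens of period $t$. We call $\theta$ *feasible* if

$$\sum_{\tau\le t}\eta_\tau|\theta|_\tau^u\le\eta_t,\qquad |\theta|_t^s\le1,\qquad t=1,\dots,N. \tag{9}$$

Let $\mu$ be $(\kappa-\kappa')/(4k)$ times the smallest of the positive numbers $h_{t,j}-h_{t,j+1}$ and $\gamma_{t,j}/\kappa'$. Define

$$\varphi(y):=\max_{\theta\text{ feasible}}\Big\{\langle g(\theta),y\rangle-\frac{\|g(\theta)\|^2}{2k}-\mu\sum_v\theta_v\Big\}. \tag{10}$$

This is the conjugate of a $(1/k)$-strongly convex function. Hence $\varphi$ is convex and $k$-smooth, and $\nabla\varphi(y)=g(\theta)$ for any maximizer $\theta$. Also, $\varphi\ge0=\varphi(0)$. For any linear isometry $U\colon F\to\mathbb R^n$, the function

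$$f(x):=\tfrac12\|x\|^2+\varphi(U^Tx)$$

therefore belongs to $\mathcal F_1^\kappa$ and is minimized at the origin.

Draw $c_1,\dots,c_N$ independently and uniformly from $\{1,\dots,M\}$, and set $w^t:=-U(r_{c_t}\otimes\Delta_t)$. For each fixed $U$, these displacements are independent, have zero mean, and have norm $\sigma_t$. The function $f$ does not depend on them, so we have defined an instance.

We now condition on $c_1,\dots,c_N$ and identify $E_t$ with the *chosen copy* $r_{c_t}\otimes E_t$. Then $x_\star^t=-Ud_t$ and

$$f_t(x)=\tfrac12\|x\|^2+q_t(U^Tx),\qquad q_t(\xi):=\langle\xi,d_t\rangle+\tfrac12\|d_t\|^2+\varphi(\xi+d_t). \tag{11}$$

Let $\Gamma$ be the largest norm of the vectors $u_{t,j}$ and $s_{t,j}$. Given a radius $\bar R\ge\sum_t\sigma_t$, choose $\delta>0$ and $M$ such that

$$\Gamma\delta\le\frac\mu2,\qquad \frac{\Gamma\,(2\bar R+2N\Gamma/k)}{M-1}\le\frac\mu2. \tag{12}$$

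The next lemma is the main step of the proof.

**Lemma 2:** Let $1\le i\le K_t$. If $\xi\in F$ satisfies

$$\|\xi\|\le\bar R,\qquad \operatorname{dist}(\xi,V_{t,i-1})\le\delta, \tag{13}$$

then $\nabla q_t(\xi)\in V_{t,i}$.

*Proof:* See Appendix C. ∎

### C. Proof of Theorem 1(ii)

Let $P_{t,i}$ be the orthogonal projection onto $V_{t,i}$. If $\xi$ satisfies (13), then so does every point on the segment from $\xi$ to $P_{t,i}\xi$. By Lemma 2, the gradient of $q_t$ is orthogonal to this segment at each of its points. Thus $q_t(\xi)=q_t(P_{t,i}\xi)$, and cocoercivity of $\nabla q_t$ gives

$$\nabla q_t(\xi)=\nabla q_t(P_{t,i}\xi)\in V_{t,i}. \tag{14}$$

First consider an algorithm whose queries always have norm at most $\bar R$. We may assume the same of its estimates, since projecting them onto this ball does not increase the error. Draw $U$ uniformly at random, independently of the $c_t$ and of the seed, and let $D:=\dim F$.

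Run the algorithm against a modified oracle that answers query $i$ of period $t$ using the function

$$\tfrac12\|x\|^2+q_t(P_{t,i}U^Tx).$$

For a fixed seed and fixed $c_1,\dots,c_N$, this answer depends on $U$ only through $UP_{t,i}$. Consequently, query $i$ of period $t$ is a function of $UP_{t,i-1}$, and the estimate $x^t$ is a function of $UP_{t,K_t}$.

Let $x$ be one of these points, and let $V$ be the corresponding subspace, $V_{t,i-1}$ or $V_{t,K_t}$. Given the restriction of $U$ to $V$, the image of any unit vector orthogonal to $V$ is uniform on the unit sphere of $(UV)^\perp$. Therefore,

$$\mathbb E\operatorname{dist}(U^Tx,V)^2\le\frac{D\bar R^2}{n-D}.$$

Put $Q:=\sum_tK_t$. By Markov's inequality, all these distances are at most $\delta$, except with probability at most

$$\pi_n:=\frac{(Q+N)\,D\bar R^2}{(n-D)\,\delta^2}.$$

On the good event, (14) shows by induction that the modified and true oracles produce the same run. Then (8) yields

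$$\|x^t-x_\star^t\|\ge\|U^Tx^t+d_t\|\ge\sqrt{a_t}-\delta,\qquad t=1,\dots,N. \tag{15}$$

By averaging, there is a fixed $U$ for which (15) holds with probability at least $1-\pi_n$ over the displacements and the seed.

Now take an algorithm with excursion bound $R$. Truncate it so that, from the first time a query would leave the ball of radius $\bar R$, it queries and reports the origin. Choose $U$ as above for the truncated algorithm. On that instance, the two algorithms agree except with probability at most $QR^2/\bar R^2$. For $\delta\le\min_t\sqrt{a_t}$, the original algorithm thus satisfies

$$\mathbb E\|x^t-x_\star^t\|^2\ge\big(1-\pi_n-QR^2/\bar R^2\big)\big(\sqrt{a_t}-\delta\big)^2 .$$

We make the right-hand side arbitrarily close to $a_t$ by choosing, in this order, $\bar R$ large, $\delta$ small, $M$ large, and $n$ large.

It remains to pass from $\kappa'$ to $\kappa$. Suppose that (5) holds for $\kappa$, and replace $\sigma_t^2$ by $\lambda^{N-t}\sigma_t^2$ with $0<\lambda<1$. This multiplies $a_{t-1}$ by at most $\lambda^{N-t+1}$, so (5) becomes strict. By continuity, it also holds for all $\kappa'$ near $\kappa$. The instances built from these smaller variances are admissible for the original problem. Their values $a_t$ converge to the original ones as $\lambda\to1$ and $\kappa'\to\kappa$, which completes the proof. ∎

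## V. An upper bound: Restarted acceleration

We return to the numbers (3) computed with $\kappa$. In period $t$, set $z_0=v_0=x^{t-1}$ and, for $j=1,\dots,K_t$, compute

$$\begin{aligned}
y_j&=\tau_jz_{j-1}+(1-\tau_j)v_{j-1},\qquad \tau_j:=\frac{2\omega_{j-1}}{(\kappa-1)\nu_j},\\
v_j&=y_j-\tfrac1L\nabla f_t(y_j),\\
z_j&=\frac{\omega_{j-1}}{\omega_j}\,z_{j-1}+\frac{\nu_j}{\omega_j}\Big(y_j-\tfrac1m\nabla f_t(y_j)\Big).
\end{aligned} \tag{16}$$

Report $x^t=z_{K_t}$. This is ITEM [4] written in our parameters. For $K_t=1$, it reduces to $x^t=x^{t-1}-\frac{2}{L+m}\nabla f_t(x^{t-1})$.

**Lemma 3 (Taylor and Drori [4]):** Iteration (16) satisfies $\|z_j-x_\star^t\|\le\|z_0-x_\star^t\|/\omega_j$.

*Proof:* Appendix D gives their potential argument in our notation. ∎

The displacement $w^t$ has zero mean and is independent of $x^{t-1}-x_\star^{t-1}$. Hence

$$\mathbb E\|x^t-x_\star^t\|^2\le\frac{\mathbb E\|x^{t-1}-x_\star^{t-1}-w^t\|^2}{\omega_{K_t}^2}\le\frac{\mathbb E\|x^{t-1}-x_\star^{t-1}\|^2+\sigma_t^2}{\omega_{K_t}^2}.$$

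Induction proves Theorem 1(i). The queries in (16) have a dimension-independent excursion bound, so Corollary 1 follows as well.

## VI. Concluding remarks

For a smooth strongly convex function under independent zero-mean translations, we have determined the exact high-dimensional minimax error whenever (5) holds. This includes every constant query budget and constant variance bound. Acceleration is fully useful within a period, but no information other than the estimate improves the worst case across periods.

The lower bound has three restrictions. The dimension grows with the horizon, the query points obey a mean-square bound, and the displacements are not identically distributed. We do not know whether the same value holds for identically distributed displacements, and in particular for an isotropic random walk. The exact error when (5) fails is also open, and there the optimal algorithm may have to retain part of its momentum.

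## Appendix

### A. Proof of Proposition 1

Put $\rho:=1-1/\sqrt\kappa$.

(i) Let $H$ be the Hessian of $f$. By linearity, the error at the end of period $t$ is $-\sum_{s\le t}p_{K(t-s+1)}(H)\,w^s$, where

$$p_{-1}=p_0=1,\qquad p_{j+1}(\lambda)=(1-\lambda/L)\big((1+\beta)p_j(\lambda)-\beta p_{j-1}(\lambda)\big).$$

For $m<\lambda<L$, the characteristic roots are $\varrho e^{\pm \mathrm i\psi}$ with $\varrho^2=\beta(1-\lambda/L)\le\rho^2$, and

$$p_j(\lambda)=\varrho^j\Big(\cos j\psi+\frac{\cos\psi}{\sqrt\kappa}\,\frac{\sin j\psi}{\sin\psi}\Big).$$

By continuity, $|p_j|\le(1+j/\sqrt\kappa)e^{-j/\sqrt\kappa}$ on all of $[m,L]$. The terms of the error are uncorrelated, and $(1+s)e^{-s}$ is decreasing for $s\ge0$. The mean-square error is therefore at most

$$\frac{\sigma^2\sqrt\kappa}{K}\int_0^\infty(1+s)^2e^{-2s}\,ds=\frac{5\sigma^2\sqrt\kappa}{4K}.$$

(ii) Let

$$f(x)=\frac m2\|x\|^2+\frac{L-m}2\sum_i\max\{x_i,0\}^2,$$

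and let $w^t=\pm\sigma e_t$ with independent fair signs, where $e_t$ is the $t$th coordinate vector. The coordinates decouple. With probability $1/2$, both stored errors in coordinate $t$ equal $+\sigma$ at the start of period $t$. The first step then sends the error to $0$.

The sequence $\sigma(1-j)\rho^j$ starts with $\sigma,0$ and solves recursion (2) for curvature $m$. Its extrapolated points for $j\ge1$ are nonpositive, so it is the actual error after $j$ steps. Summing over the coordinates gives

$$\mathbb E\|x^N-x_\star^N\|^2\ge\frac{\sigma^2}2\sum_{l=1}^N(Kl-1)^2\rho^{2Kl}.$$

At least $\sqrt\kappa/K$ indices satisfy $2\sqrt\kappa\le Kl\le4\sqrt\kappa$. Since $\rho^{\sqrt\kappa}\ge1/4$, each of the corresponding terms is at least $4^{-8}\kappa$. ∎

### B. Proof of Lemma 1

For $j\ge1$, we have $\omega_j^2\ge\omega_1>\kappa'/(\kappa'-1)$. By (3a), this gives $\kappa'\nu_j>\omega_j$. Starting from $h_{K+1}=\gamma_K=0$, the backward recursions

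$$(\kappa'\nu_j-\omega_j)\,h_j=\eta+\kappa'\nu_jh_{j+1},\qquad j\le K, \tag{17a}$$

$$(\nu_j-\omega_j/\kappa')\,\gamma_j=\nu_{j+1}(h_{j+1}+\gamma_{j+1}),\qquad j<K, \tag{17b}$$

thus define positive numbers. Consider the symmetric bilinear form on the symbols $b_j,u_j$ with the off-diagonal entries stated in the lemma and the diagonal entries

$$\begin{aligned}
\|u_j\|^2&=(\kappa'-1)h_j-\kappa'h_{j+1},\\
\|b_1\|^2&=\eta-a+\omega_1\gamma_1+\nu_1h_1,\\
\|b_{j+1}\|^2&=(1-1/\kappa')\gamma_j+\gamma_{j+1}.
\end{aligned}$$

Relations (6a) are immediate. Using (17), we obtain

$$\begin{aligned}
\langle Z,u_j\rangle&=(\omega_j-\kappa'\nu_j)h_j+\kappa'\nu_jh_{j+1}=-\eta,\\
\langle Z,b_1\rangle&=\|b_1\|^2-\omega_1\gamma_1-\nu_1h_1=\eta-a,\\
\langle Z,b_{j+1}\rangle&=(\nu_j-\omega_j/\kappa')\gamma_j-\nu_{j+1}(h_{j+1}+\gamma_{j+1})=0,
\end{aligned}$$

which is (6b).

Now use the basis consisting of the elements $\omega_{j-1}b_j$ and $-\nu_ju_j$, whose sum is $Z$. In this basis, the matrix of the form has nonpositive off-diagonal entries. By (6b), its row sums are $\eta-a$, $0$, and $\nu_j\eta$, which are nonnegative. It is therefore diagonally dominant and positive semidefinite, so it is the Gram matrix of actual vectors. Adding the row sums gives $\|Z\|^2=\eta\omega_K-a$.

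To compute $\|\Delta\|^2$, multiply (17a) by $\nu_j$ and sum over $j$. Since $\kappa'(\nu_j^2-\nu_{j-1}^2)=\nu_j(\omega_j+\omega_{j-1})$, we obtain

$$\eta(\omega_K-1)=\sum_{j\le K}\omega_{j-1}\nu_jh_j .$$

Next, multiply (17b) by $\omega_j$ and sum. Since $\nu_j^2-\omega_j^2/\kappa'=-1/\kappa'$,

$$\sum_{2\le j\le K}\omega_{j-1}\nu_jh_j=\nu_1\gamma_1-\sum_{j<K}\gamma_j/\kappa' .$$

Combining these identities with (6a) yields

$$\|\Delta\|^2=\|b_1\|^2-\gamma_1-\sum_{j<K}\frac{\gamma_j}{\kappa'}=\eta-a+\nu_1h_1+\nu_1\gamma_1-\sum_{j<K}\frac{\gamma_j}{\kappa'}=\eta\omega_K-a .\qquad ∎$$

### C. Proof of Lemma 2

We omit the subscript $t$ on the objects of the current period. Call a generator *available* if it lies in a chosen copy and either belongs to an earlier period or is one of $u_j,s_j$ with $j\le i$. Let $\mathcal T$ be the set of feasible weights that are supported on available generators and that, if $i<K$, also satisfy $|\theta|_t^s=1$.

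Let $\theta$ maximize the objective in (10) over $\mathcal T$ at $y=\xi+d_t$, and put

$$g:=g(\theta),\qquad p:=\xi+d_t-g/k .$$

The partial derivative of this objective with respect to $\theta_v$ is $\langle p,v\rangle-\mu$. We show that $\theta$ is a maximizer over all feasible weights, and then we identify $\nabla q_t(\xi)$.

*Step 1: Generators of the current period.* If $i=K$, regard the unused screen weight as placed on $s_K=0$. In all cases, $s_1,\dots,s_i$ then carry total weight one. Since $s_l=b_1+\dots+b_l-\Delta$, there are $\theta^u,\theta^s\in[0,1]$ such that

$$g\in-\Delta+\theta^uu_i+\theta^sb_i+E_{t,i-1}. \tag{18}$$

The bound $\theta^u\le1$ follows from (9). As $1+1/k=\kappa/k$, we have $p\in\xi+\hat p+E_{t,i-1}$, where

$$\hat p:=\frac{\kappa\Delta-\theta^uu_i-\theta^sb_i}{k}.$$

For $j\ge i$, Lemma 1 shows that $u_j$ and $s_j$ are orthogonal to $E_{t,i-1}$. By (12) and (13), their inner products with $p$ and with $\hat p$ differ by at most $\mu/2$.

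By (6a), both $h_j$ and $\chi_j:=\langle s_j,\Delta\rangle=\sum_{j\le l<K}\gamma_l/\kappa'$ are nonnegative and decreasing in $j$. For $j>i$,

$$\langle\hat p,u_j\rangle=\frac\kappa k\,h_j,\qquad \langle\hat p,s_j\rangle=\frac\kappa k\,\chi_j .$$

For $j=i$, we use (6a), $\langle s_i,b_i\rangle=\gamma_i$, $\langle s_i,u_i\rangle=0$, and the definition of $\mu$ to obtain

$$\langle\hat p,u_i\rangle\ge\frac{\kappa h_i-\kappa'(h_i-h_{i+1})}{k}\ge\frac\kappa k\,h_{i+1}+4\mu,$$

$$\langle\hat p,s_i\rangle\ge\frac{\kappa\chi_i-\gamma_i}{k}\ge\frac\kappa k\,\chi_{i+1}+4\mu\qquad(i<K).$$

Consequently, $\langle p,u_i\rangle>\mu$ and $\langle p,u_i\rangle>\langle p,u_j\rangle$ for $j>i$. If $i<K$, the same two statements hold for the screens.

*Step 2: Other unavailable generators.* A generator $v$ in the chosen copy of a later period is orthogonal to $d_t$, to $g$, and to $V_{t,i-1}$. Thus $\langle p,v\rangle\le\Gamma\delta\le\mu$.

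Now let $v$ belong to a copy that was not chosen. Its projection onto $\bigoplus_\tau E_\tau$ has norm at most $\Gamma/(M-1)$. By (9), $\|g\|\le2N\Gamma$. Hence $p$ is within distance $\delta$ of a vector in $\bigoplus_\tau E_\tau$ of norm at most $2\bar R+2N\Gamma/k$. Inequalities (12) again give $\langle p,v\rangle\le\mu$.

*Step 3: Global optimality.* Given any feasible $\theta'$, modify it as follows.

1. Delete the weights on the generators of Step 2.
2. For $j>i$, move the weight of $u_j$ to $u_i$ and the weight of $s_j$ to $s_i$.
3. If $i<K$, raise the weight of $s_i$ until the screens of period $t$ have total weight one.

The result lies in $\mathcal T$. By Steps 1 and 2, these changes do not decrease the linear functional

$$\ell(\theta'):=\sum_v\big(\langle p,v\rangle-\mu\big)\theta'_v .$$

First-order optimality of $\theta$ on the convex set $\mathcal T$ therefore gives $\ell(\theta')\le\ell(\theta)$ for every feasible $\theta'$. The objective in (10) is concave, so $\theta$ is a global maximizer. By (11),

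$$\nabla q_t(\xi)=d_t+g .$$

*Step 4: Cancellation.* By (18), $d_t+g\in E_{t,i}$. Since $\langle p,u_i\rangle>\mu$, it must be impossible to increase the weight of $u_i$. Thus the wall constraint in (9) is tight for some period $t'\ge t$. The weights $\theta$ vanish after period $t$, and $\eta_{t'}\ge\eta_t$, so this constraint is tight for period $t$ itself. Now (7) gives

$$\langle\zeta,d_t+g\rangle=\eta_t-\sum_{\tau\le t}\eta_\tau|\theta|_\tau^u=0 .$$

Hence $\nabla q_t(\xi)\in E_{t,i}\cap\zeta^\perp=V_{t,i}$. ∎

### D. Proof of Lemma 3

Normalize so that $m=1$, $x_\star^t=0$, and $f_t(0)=0$. Then $\phi:=f_t-\frac12\|\cdot\|^2$ is convex and $k$-smooth, with $k=\kappa-1$. Put

$$g_j:=\nabla\phi(y_j),\qquad p_j:=y_j-g_j/k,\qquad H_j:=\phi(y_j)-\frac{\|g_j\|^2}{2k}.$$

We apply the inequality

$$\phi(y')\ge\phi(y)+\langle\nabla\phi(y),y'-y\rangle+\frac{\|\nabla\phi(y')-\nabla\phi(y)\|^2}{2k}$$

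from [1, Theorem 2.1.5] to the points $0$, $y_{j-1}$, and $y_j$. This gives

$$0\le H_j\le\langle g_j,p_j\rangle,\qquad H_j-H_{j-1}\le\langle g_j,p_j-p_{j-1}\rangle,$$

where the second inequality is for $j\ge2$. Since $v_j=(k/\kappa)p_j$, equations (3b) and (16) imply

$$\nu_j^2y_j=\frac{2\nu_j}{k}\,\omega_{j-1}z_{j-1}+\nu_{j-1}^2p_{j-1},\qquad \omega_jz_j=\omega_{j-1}z_{j-1}-\nu_jg_j .$$

Terms multiplied by $\nu_0=0$ are omitted. Combining the two upper bounds on $H_j$ with the nonnegative weights $\nu_j^2-\nu_{j-1}^2$ and $\nu_{j-1}^2$, we obtain

$$\nu_j^2H_j-\nu_{j-1}^2H_{j-1}\le\langle g_j,\nu_j^2p_j-\nu_{j-1}^2p_{j-1}\rangle=\frac{\|\omega_{j-1}z_{j-1}\|^2-\|\omega_jz_j\|^2}{k}.$$

Summing over $j$ and using $H_j\ge0$ yields $\omega_j\|z_j\|\le\|z_0\|$. ∎
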